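# Reference Length and Detection Delay for Location–Scale Changes of an Unknown Unimodal Law: Independent versus History-Adaptive Huber Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-valued stream begins with $m$ in-control observations, its inlier law is unknown, and each observation is contaminated with probability $\varepsilon$. We determine, up to logarithmic factors, the pairs $(m,h)$ for which location or location–scale changes can be detected within delay $h$. The inlier density is unimodal and bounded. The logarithm of its dynamic range is at most $\Lambda$, which is counted as a logarithmic factor. Changes are indexed by a small number $J\ge\varepsilon^2$, a lower bound on the squared Hellinger distance left to an oracle that knows both laws and faces contamination $A\varepsilon$. Here $A$ is any sufficiently large constant, and the lower bounds require $\Lambda\ge400A$.

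If the contaminating laws vary with time but are fixed in advance, all such location changes are detectable exactly when
$$\min(m,h)\gtrsim J^{-1}+\min\{\max(m,h)^{-2/3}J^{-2},\ \varepsilon^{-2}\}.$$
Scale changes also require $\max(m,h)\gtrsim(\varepsilon/J)^3$. If the contaminant can react to past data, the further requirement is $m\gtrsim\min\{\varepsilon^{1/2}J^{-3/2},\varepsilon^{-2}\}$ for location, together with $m\gtrsim(\varepsilon/J)^3$ for scale. Below these reference lengths some changes stay hidden forever. At $J=\varepsilon^2$, for example, history-adaptivity raises the shortest usable reference for scale changes from $\varepsilon^{-2}$ to $\varepsilon^{-3}$. The upper bounds are attained by a monitor with learned bounded scores, whose anytime false-alarm guarantee holds for every inlier law.

**Keywords:** online change-point detection; Huber contamination; history-adaptive adversary; location–scale model; unimodal density; reference sample; minimax delay.

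## 1. Introduction

An online detector learns in-control behaviour from a reference sample and compares new observations with it. Li and Yu [3] studied change points under Huber contamination that varies with time, and Tang et al. [4] obtained near-minimax online delays for univariate mean changes in that model. Naji [1] added scale changes, using two bounded scores calibrated to a known symmetric inlier shape. That paper leaves three matters open: an unknown shape, a sharp treatment of the contaminated reference sample, and a contaminant that reacts to the monitoring history.

These matters turn out to be linked. For a score fixed in advance, a history-adaptive contaminant only calls for a martingale inequality. For an unknown shape, a good score must be learned. Against an independent contaminant, the detector can learn it from post-change data and then look back at a short reference. A contaminant that has seen the reference can instead bend the later data to fit the sampling noise of that reference. We show that this costs a polynomial factor, and we find the factor.

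### 1.1 Research gap

To our knowledge, no earlier result identifies the reference length and delay needed to compete with a known-law oracle when the shape is unknown and the data are contaminated.

**Table 1.** Position relative to the closest work.

| Work | Inlier shape | Target | Contamination | Benchmark |
|---|---|---|---|---|
| Naji [1] | Known | Location–scale change | Independent | Upper bounds only |
| Tang et al. [4] | Tail class | Mean change | Independent | Jump size |
| Compton and Valiant [7] | Unknown | Location estimate | None | Known-law oracle |
| Canonne et al. [12] | Gaussian | High-dimensional mean test | Oblivious or adaptive | Minimax |
| This paper | Unknown unimodal | Location–scale change | Independent or history-adaptive | Known-law oracle |

### 1.2 Contributions

1. The feasible region of reference length and delay is found, up to logarithms and a constant margin in $\varepsilon$, for both change types and both contamination models (Theorems 2 and 3).
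2. Independent and history-adaptive contamination are separated polynomially in one dimension, even for location changes (Corollary 1).
3. Scale changes can be polynomially harder than location changes with the same oracle information. The gap is present when $A\le\Lambda/400$ and absent when $A$ exceeds a constant multiple of $\Lambda$.
4. The monitor needs $\varepsilon$, $\Lambda$ and the contamination model. It needs no knowledge of $J$, the density or the change.

## 2. Materials and Method

### 2.1 Review of related literature

**Unknown shapes.** Asymptotic adaptation to an unknown shape goes back to Stein [5] and Stone [6]. Compton and Valiant [7] showed that finite-sample oracle rates for location estimation are nearly attainable for symmetric log-concave mixtures but not for all symmetric unimodal laws; see also [8]. The random staircase in our location lower bounds is modelled on theirs. Gerber and Polyanskiy [9] found a trade-off between two sample sizes in uncontaminated likelihood-free testing. The exponent $2/3$ reflects Birgé's rate for monotone densities [10]. Distribution-free sequential detection is studied in [11].

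**Adaptive contamination.** Huber [2] solved robust testing between two known laws, and Vallinayagam et al. [14] compare contamination models for that problem. Canonne et al. [12] separated oblivious from adaptive contamination in high-dimensional Gaussian testing. Blanc and Valiant [13] proved that the two are equivalent after a polynomial increase in sample size. Here the reference cannot be enlarged, and we show that later data cannot replace it.

**Borrowed tools.** Lemma 2 combines Huber's censoring with the thresholding idea of [15]. Moment matching is the usual route to lower bounds in tolerant testing [16]. The use of stability to protect reused data comes from adaptive data analysis [17].

### 2.2 Model and hypotheses

At time $t$, an inlier $Z_t\sim F(t)$ and a flag $B_t\sim\mathrm{Bernoulli}(\varepsilon)$ are drawn independently of each other and of the past. We observe $X_t=Z_t$ if $B_t=0$, and a draw from $H_t$ otherwise. Given the past,
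$$X_t\sim(1-\varepsilon)F(t)+\varepsilon H_t.\tag{1}$$
In the **independent** model of [1], [3], [4], the sequence $H_t$ is arbitrary but deterministic. In the **history-adaptive** model, $H_t$ may depend on the past and on private randomness.

Under the null, $F(t)=F_0$ for all $t$. Under the alternative, $F(t)=F_0$ for $t\le\tau$ and $F(t)=F_1=TF_0$ afterwards, where $\tau\ge m\ge2$. Here $TF_0$ is the image of $F_0$ under $Tx=\mu+\sigma x$, $\sigma>0$. A *location change* has $\sigma=1$. A detector is a stopping time $\hat t>m$.

### 2.3 Oracle information and shape assumption

Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and
$$\mathcal J_\varepsilon(F_0,F_1)=\inf_{H,H'}d_H^2\big((1-\varepsilon)F_0+\varepsilon H,\ (1-\varepsilon)F_1+\varepsilon H'\big).\tag{2}$$
An oracle that knows both laws needs on the order of $1/\mathcal J_\varepsilon$ observations to tell them apart.

Fix $\Lambda\ge2$ and $A\ge1$ with $A\varepsilon\le1/2$. The class $\mathcal C(J)$ consists of the changes with $\mathcal J_{A\varepsilon}(F_0,F_1)\ge J$ for which $F_0$ has a unimodal density $g$ and some interval $I_*$ satisfies
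$$F_0(I_*)\ge1-J^2,\qquad |I_*|\sup g\le e^\Lambda.\tag{3}$$
Condition (3) is invariant under $T$. It holds for normal, Laplace and Student laws with $\Lambda=O(\log(1/J))$. Every change of total variation at least $4A\varepsilon$ has $\mathcal J_{A\varepsilon}\ge\varepsilon^2$, so we take $J\ge\varepsilon^2$ and $J>0$.

### 2.4 The four conditions

Put $a=\min(m,h)$ and $b=\max(m,h)$. For a factor $\Gamma>0$, consider

- **(C1)** $a\ge\Gamma\,[J^{-1}+\min\{b^{-2/3}J^{-2},\varepsilon^{-2}\}]$;
- **(C2)** $b\ge\Gamma(\varepsilon/J)^3$;
- **(C3)** $m\ge\Gamma\min\{\varepsilon^{1/2}J^{-3/2},\varepsilon^{-2}\}$;
- **(C4)** $m\ge\Gamma(\varepsilon/J)^3$.

**Table 2.** Conditions shown to be sufficient for large $\Gamma$ and necessary for small $\Gamma$.

| Contamination | Location changes | Location–scale changes |
|---|---|---|
| Independent | C1 | C1, C2 |
| History-adaptive | C1, C3 | C1, C3, C4 |

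Below, $C$ and $c$ are positive absolute constants that may change from line to line, and $F\psi=\int\psi\,dF$.

## 3. Results and Discussion

### 3.1 Proposed monitor

Fix a level $\alpha\le1/10$, a time $t$, and the window of the last $h$ observations, $2\le h\le t-m$. Put
$$L=\Lambda+\log(t/\alpha),\qquad \varepsilon_*=\varepsilon+L/a.$$
Split the reference and the window into halves. First halves are used for training and second halves for comparison.

**Learned bounded scores.** An increasing affine map $S$ and a point $x\ne Sx$ generate a *grid* of disjoint cells. Cell $I_i$ runs from $S^ix$ (included) to $S^{i+1}x$ (excluded). A score is specified by such a grid, a training half, and the following:

- integers $1\le r\le N\le e^{C_NL}$;
- powers of two $\rho,w\in[1/t,1]$;
- a second grid $(I_i')$ generated by $S$, with $I_i'\subset I_{i-r}\cup I_i$.

With $\hat p_i$ the training frequency of $I_i$, the score is
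$$\psi=\sum_{i=r}^N\psi_i\mathbf 1_{I_i'},\qquad 
\psi_i=\operatorname{clip}_{[0,1]}\Big(\frac1\rho\cdot\frac{\hat p_{i-r}-\hat p_i}{\hat p_{i-r}+\hat p_i+w}-1\Big).\tag{4}$$
Indicators of intervals also count as scores. We will use the elementary inequality, valid for nonnegative arguments,
$$\Big|\frac{x-y}{x+y+w}-\frac{x'-y'}{x'+y'+w}\Big|\le\frac{2(|x-x'|+|y-y'|)}{x+y+w}.\tag{5}$$

**Penalty for looking back.** In the history-adaptive model, a score trained on the window is allowed only if $w\ge L/a$. It carries the penalty
$$\pi(\psi)=\rho^{-1}\Big(\varepsilon\sqrt{L/(aw)}+L/a\Big).\tag{6}$$
In all other cases $\pi(\psi)=0$.

**Algorithm 1.**

1. Input $m,\varepsilon,\Lambda,\alpha$ and the contamination model.
2. At each $t$, for each $h$, form the empirical laws $\hat F_{\rm ref}$ and $\hat F_{\rm win}$ of the two second halves.
3. Stop if some score satisfies
$$|\hat F_{\rm ref}\psi-\hat F_{\rm win}\psi|>C_b\Big(\varepsilon_*+\pi(\psi)+\sqrt{(\hat F_{\rm ref}\psi+\hat F_{\rm win}\psi)L/a}\Big).\tag{7}$$

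The absolute constants $C_N$ and then $C_b$ are chosen sufficiently large.

### 3.2 Anytime false-alarm control

We use two published facts.

- For $k$ i.i.d. observations and a class of sets with shatter function $\mathcal S$, with probability at least $1-\beta$ every set $E$ has empirical error at most $C(\sqrt{F(E)\ell/k}+\ell/k)$, where $\ell=\log(8\mathcal S(2k)/\beta)$ [18, Theorem 5.1].
- Any $s\ge4$ polynomials of degree at most $d$ in four real variables have at most $(2eds)^4$ sign patterns [19].

**Lemma 1 (concentration).** With probability at least $1-\alpha$, the following hold for all $(t,h)$ whose window does not straddle a change.

(a) In each half, of size $k$ and inlier law $F$, the flagged fraction is at most $C\varepsilon_*$. The empirical law $F^\circ$ of its inliers satisfies $|F^\circ(I)-F(I)|\le C(\sqrt{F(I)L/k}+L/k)$ for all intervals $I$.

(b) In each second half, every unpenalised score satisfies
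$$|\hat F\psi-F\psi|\le C\big(\varepsilon_*+\pi(\psi)+\sqrt{F\psi\cdot L/a}\big).\tag{8}$$
So does every penalised score for which, with $P$ the inlier law of the training half,
$$F(I_i')\le P(I_{i-r})+P(I_i)\quad\text{for all }i.\tag{9}$$

*Proof.* Allot failure probability $c\alpha/t^3$ to each $(t,h)$. Part (a) follows from the first fact and Chernoff's bound.

Fix the training data and $2t$ further points. The values of $\psi$ at those points are determined by $(r,N,\rho,w)$ and the signs of $S^ix-z$ and $S^ix'-z$. Here $x'$ generates the second grid, $i\le N+1$, and $z$ ranges over all the points. These are polynomials of degree at most $N+2$ in four parameters. Hence the level sets of all scores have shatter function at most $e^{CL}$ at $2t$. Integrating the first fact over levels and using Jensen's inequality gives
$$|F^\circ\psi-F\psi|\le C\big(\sqrt{F\psi\cdot L/a}+L/a\big)\tag{10}$$
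whenever the training data are independent of the inliers of the second half. Also $|\hat F\psi-F^\circ\psi|\le C\varepsilon_*$. This proves (8) for unpenalised scores.

For a penalised score, let $\psi^\circ$ have the same parameters but use the *inlier* frequencies $p_i^\circ$ of the training half. Then (10) applies to $\psi^\circ$. Put $s_i=p^\circ_{i-r}+p_i^\circ+w$. By (5),
$$\sum_i|\psi_i-\psi_i^\circ|\,s_i\le C\varepsilon_*/\rho.$$
Part (a), (9) and $w\ge L/a$ give $F(I_i')\le Cs_i$ and $|F^\circ(I_i')-F(I_i')|\le Cs_i\sqrt{L/(aw)}$. Thus
$$|(F^\circ-F)(\psi-\psi^\circ)|\le C\pi(\psi),\qquad F\psi^\circ\le F\psi+C\varepsilon_*/\rho.$$
Since $\sqrt{\varepsilon_*L/(\rho a)}\le\varepsilon_*+\pi(\psi)$, (8) follows. ∎

**Theorem 1 (false alarms).** For every inlier law $F_0$ and every contaminant in the declared model, Algorithm 1 raises a false alarm with probability at most $\alpha$.

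*Proof.* Before a change, (9) holds automatically. On the event of Lemma 1, (8) gives $F\psi\le2\hat F\psi+C(\varepsilon_*+\pi(\psi))$. Substituting this into (8) for both halves excludes (7) when $C_b$ is large. ∎

Consider next a window that lies after the change. On the same event, an alarm occurs if some score, obeying (9) for both halves when penalised, has
$$\delta\ge C\big(\varepsilon_*+\pi(\psi)+\sqrt{VL/a}\big),\qquad \delta=|F_1\psi-F_0\psi|,\quad V=\min(F_0\psi,F_1\psi).\tag{11}$$

### 3.3 Finding a score that sees the change

The change itself may be too small to learn. We therefore learn a score for its $n$-fold iterate, which can be done from one training sample. An affine image of that score then detects a single step.

**Lemma 2 (one likelihood-ratio level).** If $\mathcal J_{A\varepsilon}(F_0,F_1)\ge J$ and $J\le1$, there are $0<\Delta\le\eta\le1$ and $j\in\{0,1\}$ such that the densities $f_0,f_1$ satisfy
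$$\int(f_j-e^\eta f_{1-j})_+\ge\Delta\ge A\varepsilon/4,\qquad \eta\Delta\ge cJ/\log(e/J).$$

*Proof.* Let $E_j(s)=\int(f_j-e^sf_{1-j})_+$, a continuous nonincreasing function. We have $E_j(0)>A\varepsilon$, since otherwise the two Huber neighbourhoods would meet. If $E_j(s_j)=A\varepsilon$ for some $s_j$, put $\nu_{1-j}=(f_j-e^{s_j}f_{1-j})_+$. Otherwise take any $0\le\nu_{1-j}\le(f_j-f_{1-j})_+$ of mass $A\varepsilon$.

The densities $q_j=(f_j+\nu_j)/(1+A\varepsilon)$ are admissible in (2) at level $A\varepsilon$, and
$$\int(q_j-e^sq_{1-j})_+\le E_j(s)\mathbf 1\{E_j(s)\ge A\varepsilon\}.$$
For $x>y\ge0$,
$$(\sqrt x-\sqrt y)^2\le(x-y)^2/x\le8\int_0^1(x-e^sy)_+\,ds.$$
Let $J_1$ be the supremum of $sE_j(s)$ over $j$ and $s\le1$ with $E_j(s)\ge A\varepsilon$. Then
$$J\le16\int_0^1\min(1,J_1/s)\,ds=16J_1\log(e/J_1).$$
Choose $(j,s)$ attaining at least $J_1/2$, and set $\Delta=E_j(s)/4$ and $\eta=\max(s,\Delta)$. Raising $s$ to $\eta$ lowers $E_j$ by at most $e^\Delta-1\le2\Delta$. ∎

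For the rest of this subsection the change lies in $\mathcal C(J)$, with $1/t\le J\le c$. In particular $J^2/\Delta$ is as small as we wish. Let $P\in\{F_0,F_1\}$ be the training law and $Q$ the other law. Let $g$ and $I_*$ now refer to $P$.

Applying $T^{\pm1}$ to both measures in Lemma 2 if necessary, we obtain $R\in\{T,T^{-1}\}$ with
$$\int(d(RP)-e^\eta dP)_+\ge\Delta,\qquad\text{and either }Q=RP\text{ or }P=RQ.$$
Let $\theta$ be the logarithm of the slope of $R$, and let $\kappa=\sup_I|F_1(I)-F_0(I)|$ over intervals.

We use a coordinate $u$ in which $R$ is $u\mapsto u+1$. If $\theta=0$, this is an affine coordinate. Otherwise $R$ has a fixed point $x_0$, and on each side of it we take $u=\theta^{-1}\log|x-x_0|$ plus a constant. On each component the density of $P$ is
$$q(u)=e^{\theta u}\gamma(u),$$
where $\gamma$ is a constant multiple of $g(x(u))$. Thus $\gamma$ is unimodal, with mode possibly at $\pm\infty$. A finite mode is placed at $0$. On at least one component,
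$$\int(q(u-1)-e^\eta q(u))_+\,du\ge\Delta/2.\tag{12}$$

**Lemma 3 (what intervals see).** If $\kappa\le1/4$, then $|\theta|\le8\Lambda\kappa$ and $\Delta\le C(\kappa+|\theta|)$. Moreover, averaging $q$ over cells of length $1/\lceil\Lambda\rceil$ changes it by at most $C\kappa$ in $L^1$.

*Proof.* Suppose $\theta\neq0$, and iterate the expanding one of $R^{\pm1}$ exactly $k=\lceil(\Lambda+2)/|\theta|\rceil$ times. By (3), the mass of $I_*$ falls from at least $3/4$ to at most $1/4$. Each step changes it by at most $\kappa$. So $k\kappa\ge1/2$ and $k\ge2$, which gives the first claim.

Every unit interval in $u$ has mass at most $\kappa$, as one sees by comparing $P$ and $RP$ on a half-line. If the mode is finite, pick a point on each side, within distance one, where $q\le\kappa$. Set $q$ to zero between them, which removes mass at most $2\kappa$.

To the right of the mode $dq\le|\theta|q\,du$, and to the left $dq\ge-|\theta|q\,du$. The modified function therefore has total variation at most $4\kappa+2|\theta|$. For an infinite mode, $q$ itself obeys this bound. Shifting by one, or averaging over cells of length $1/r$, changes a function in $L^1$ by at most its variation, or its variation divided by $r$. Both remaining claims follow. ∎

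**Lemma 4 (amplification).** Let $\kappa\le1/4$. Suppose an integer $n\ge1$ satisfies either

(i) $n|\theta|\le\eta/100$, or

(ii) $n=1$, $|\theta|>\eta/100$ and $\Delta\ge C\kappa$ for a sufficiently large $C$.

Then at least one of the following holds.

(A) Some interval $I$ has $\delta:=RP(I)-P(I)\ge c\Delta$ and $P(I)\le Cn\delta/\eta$.

(B) There is a grid with $S^r=R^n$, where $r=1$ or $n=1$, and a set $\mathcal I\subset\{r,\dots,N\}$ with $N\le e^{C_NL}$ and $|\mathcal I|\le CL^2/\eta$, such that $p_i=P(I_i)$ satisfies
$$\sum_{i\in\mathcal I}(p_{i-r}-e^{\eta/6}p_i)_+\ge cn\Delta.$$

*Proof.* Work on a component satisfying (12).

*Case (ii).* Take $r=\lceil\Lambda\rceil$ and cells of length $1/r$. By Lemma 3, the sum over all $i$ is at least $\Delta/4$. Remove from $I_*$ the points within $J^2/\sup g$ of $x_0$. The remaining set misses mass at most $3J^2$. On our component it has $u$-length at most $CL/|\theta|\le CL/\eta$. Keeping the consecutive indices for which $I_{i-r}$ meets it gives (B).

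*Case (i).* Let $E=\{u:q(u-1)>e^\eta q(u)\}$. On $E$ we have $\gamma(u-1)>e^{0.99\eta}\gamma(u)$, so $E$ lies to the right of the mode.

First suppose the mode is finite and $[0,2n)$ contributes at least $\Delta/4$ to (12). The sliding integral $u\mapsto\int_{u-1}^u\gamma$ is unimodal, with maximum $W$ attained at some $v\in[0,1]$. Put $W'=\int_{2n}^{2n+1}\gamma$. Then
$$\Delta/4\le2\int_0^{2n}(\gamma(u-1)-\gamma(u))_+\,du\le2(W-W').$$

If $W'\le e^{-\eta/2}W$, take $I=[v,2n+1)$. It has
$$\delta\ge e^{-0.01\eta}W-e^{0.03\eta}W'\ge c(W-W')\ge c\eta W$$
and $P(I)\le CnW$, so (A) holds.

If $W'>e^{-\eta/2}W$, take $I=\{u:\gamma(u-1)>e^{0.49\eta}W\}$. This interval contains $E\cap(0,2n)$. On it $\gamma(u)\le W$, since otherwise $\gamma>W$ on all of $[u-1,u]$. Hence $q(u-1)\ge e^{0.48\eta}q(u)$ on $I$, and (A) holds again.

In the remaining situation take $r=1$ and $I_i=[in,(i+1)n)$. Let $d_i$ be the contribution of $I_i$ to (12). Then $\sum d_i\ge\Delta/4$, summing over $i\ge2$, or over all $i$ if the mode is $-\infty$. Put
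$$x=e^{\theta in}\gamma((i-1)n),\qquad y=e^{\theta in}\gamma((i+1)n).$$
Monotonicity of $\gamma$ gives
$$d_i\le2(x-y),\qquad p_{i-2}\ge ne^{-0.02\eta}x,\qquad p_{i+1}\le ne^{0.02\eta}y.$$
If $d_i>0$, then $x\ge e^{0.99\eta}y$, and therefore
$$cnd_i\le p_{i-2}-e^{\eta/2}p_{i+1}\le2\sum_{j=i-1}^{i+1}(p_{j-1}-e^{\eta/6}p_j)_+.\tag{13}$$

It remains to limit the indices. Keep only those $i$ for which some $u\in E\cap I_i$ has $x(u-1)\in I_*\cap\{g>J^2/|I_*|\}$. This loses at most $2J^2$ from $\sum d_i$. For each kept $i$, the density falls by a factor $e^{0.99\eta}$ across two cells, starting above $J^2/|I_*|$. By (3), at most $CL/\eta$ indices are kept.

Sum (13) over them and discard the $j$ with $p_{j-1}\le J^2\eta/L$, losing at most $CJ^2$. Cell lengths in the original coordinate are monotone in the index. So every cell between the first and last remaining $I_{j-1}$ has length at least $J^2\eta/(L\sup g)$. All but a bounded number of these cells lie in $I_*$. Their number is thus at most $e^{C_NL}$, and relabelling gives (B). ∎

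**Proposition 1 (a learned witness).** Assume the hypotheses of Lemma 4, the event of Lemma 1, $\varepsilon_*\le c\Delta$ and $\eta\ge100/t$. Let the training half have size $k$, and let a power of two $w\le1$ satisfy
$$CL/(k\eta^2)\le w\le cn\Delta/L^2.\tag{14}$$
Then some score has
$$\delta\ge c\Delta,\qquad V\le Cn\delta/\eta.\tag{15}$$
It is either an interval, or a score (4) with this $w$ and $\rho\in[\eta/100,\eta/50]$ that satisfies (9) for $F_0$ and $F_1$.

*Proof.* In case (A), use $I$ if $Q=RP$ and $R^{-1}I$ if $P=RQ$.

In case (B), form $\psi$ with $I_i'=I_i$. Write $x_i=p_{i-r}$ and $y_i=p_i$. By Lemma 1(a) and (14),
$$|\hat p_{i-r}-x_i|+|\hat p_i-y_i|\le\tfrac\rho{10}(x_i+y_i+w)+z_i,\qquad z_i\ge0,\quad\sum z_i\le C\varepsilon_*.$$
By (5), $\psi_i>0$ implies $x_i-y_i\ge0.8\rho(x_i+y_i+w)-2z_i$. Likewise, $\psi_i<1$ implies $x_i-y_i\le2.2\rho(x_i+y_i+w)+2z_i$. In every case,
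$$\psi_i\big[x_i-y_i-\tfrac\rho2(x_i+y_i)\big]\ge\big(x_i-y_i-3\rho(x_i+y_i+w)\big)_+-4z_i.$$
For $i\in\mathcal I$, bound the positive part below by $\frac12(x_i-e^{\eta/6}y_i)_+-3\rho w$. With $u_j=P(\psi\circ R^j)$, summation and (14) give
$$u_n-u_0-\tfrac\rho2(u_n+u_0)\ge cn\Delta.$$
In particular $u_n-u_0\ge cn\Delta$ and $u_n\le2(u_n-u_0)/\rho$.

The sequence $\min(u_j,u_n)$ goes from $u_0$ to $u_n$ in $n$ steps. So some $j<n$ has $u_j\le u_n$ and $u_{j+1}-u_j\ge(u_n-u_0)/n$. Use $\psi\circ R^j$ if $Q=RP$, and $\psi\circ R^{j+1}$ if $P=RQ$. Its two means are $u_j$ and $u_{j+1}$, which proves (15).

Since $r=1$ or $n=1$, both $R^{-j}I_i$ and $R^{-j-1}I_i$ lie in $I_{i-r}\cup I_i$. Hence the score has the form (4) and satisfies (9) for both laws. ∎

### 3.4 High-probability detection delay

**Theorem 2 (sufficiency).** There are absolute constants $A_0,C,c$ with the following property. Let $A\ge A_0$ and $\varepsilon^2\le J\le c$, and let a change in $\mathcal C(J)$ occur at $\tau\ge m$. Suppose the conditions in the relevant cell of Table 2 hold with
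$$\Gamma=C\big(\Lambda+\log((\tau+h)/\alpha)\big)^{10}.$$
Then Algorithm 1 satisfies $\Pr(\tau<\hat t\le\tau+h)\ge1-\alpha$. If $A\ge A_0\Lambda$, the location column suffices for all location–scale changes.

*Proof.* Work on the event of Lemma 1, which excludes a false alarm, at time $t=\tau+h$. An interval satisfies (11) unless
$$\kappa\le C(\varepsilon+\sqrt{L/a}).\tag{16}$$
Assume (16), so that $\kappa\le1/4$. Put $J'=\eta\Delta\ge cJ/L$. Condition (C1) and $A\ge A_0$ give $L/a\le cJ'$, $\varepsilon_*\le c\Delta$ and $\eta\ge100/t$. By (11) and (15), it suffices to apply Proposition 1 with
$$J'/n\ge CL/a,\qquad\pi(\psi)\le c\Delta.\tag{17}$$

*Case I: $\varepsilon\le\sqrt{L/a}$.* Here $a<\Gamma\varepsilon^{-2}$, so (C1) gives $a^{3/2}J^3b\ge\Gamma^{3/2}$. By Lemma 3,
$$\max(\Delta,|\theta|)\le CL^{3/2}a^{-1/2},\qquad\text{hence}\qquad\eta\ge cJ'a^{1/2}L^{-3/2}.$$
Train on the longer of the reference and the window. For a small constant $c_1$, take
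$$n=\lfloor c_1aJ'/L^3\rfloor\ge1.$$
Then $n|\theta|\le\eta/100$, and the first part of (17) holds. Let $w$ be the largest power of two allowed by the right side of (14). Then $w\asymp aJ'\Delta/L^5$ and $w\le1$. The left side of (14) holds because
$$w\eta^2b\ge ca^{3/2}J'^3bL^{-13/2}\ge c\Gamma^{3/2}L^{-19/2}\ge CL.$$

A penalty arises only in the history-adaptive model with $a=m$. In that case $aw\ge c(aJ')^2/L^5\ge L$, so the score is allowed. Since $m<\Gamma\varepsilon^{-2}$, (C3) gives $a^2J^3\ge\Gamma^2\varepsilon$. Using $\Delta\ge\varepsilon$,
$$\frac{\varepsilon^2L}{aw}\le\frac{C\varepsilon L^6}{a^2J'}\le\frac{CL^9}{\Gamma^2}J'^2\le cJ'^2.$$
Thus $\pi(\psi)\le cJ'/\eta=c\Delta$.

*Case II: $\varepsilon>\sqrt{L/a}$.* Now $\kappa\le C\varepsilon$. Lemma 3 gives $\Delta\le C\varepsilon$ for a location change, and $\max(\Delta,|\theta|)\le C\Lambda\varepsilon$ in general. Since $\Delta\ge A\varepsilon/4$, this case cannot occur for location changes, or when $A\ge A_0\Lambda$.

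Otherwise $\eta\ge cJ/(L^2\varepsilon)$. Train on the longer sample in the independent model, and on the reference in the history-adaptive model. There is no penalty. By (C2) or (C4), the training size satisfies $k\eta^3\ge c\Gamma/L^6$. Take the smallest $w$ allowed by the left side of (14), so that $w\le C\eta L^7/\Gamma$. Then take the smallest $n\ge1$ allowed by the right side.

If $n=1$, hypothesis (i) or (ii) of Lemma 4 holds, because $\Delta/\kappa\ge cA$. Condition (17) is then immediate. If $n>1$, then $n\le CL^2w/\Delta$, and
$$n|\theta|\le CL^3w\le\eta/100,\qquad J'/n\ge c\Delta^2\Gamma/L^9\ge C\varepsilon^2\ge CL/a.\qquad∎$$

### 3.5 Matching lower bounds

**Theorem 3 (necessity).** For every $A\ge1$ there is $c_A>0$ with the following property. Let $\Lambda\ge400A$ and $\varepsilon^2\le J\le c_A$. Suppose a condition in the relevant cell of Table 2 fails with
$$\Gamma=c_A\log^{-16}(1/J).$$
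Take any detector whose false-alarm probability is at most $1/10$ for every symmetric unimodal law satisfying (3) and every contaminant in the model. Then some change of the stated type in $\mathcal C(J)$, with symmetric $F_0$ and $\tau=m$, and some contaminant give
$$\Pr(\hat t\le m+h)\le1/2.$$
If the failing condition is (C3) or (C4), or if $m<\Gamma/J$, then even $\Pr(\hat t<\infty)\le1/2$. For (C2) and (C4) the change is a pure change of scale.

*Proof.* Constants in this proof may depend on $A$. Put $D=\lceil C_D\log(1/J)\rceil$, choosing first $C_D$ large and then $c_A$ small. It suffices to construct a random null scenario and a random change scenario whose data laws are within total variation $2/5$.

We use unnormalised densities of mass at least $4$. A sample of size $k$ is replaced by a Poisson process with $10k$ times that intensity, listed in random order. With probability at least $0.99$ the processes contain the required samples.

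We check membership in $\mathcal C(J)$ as follows. Let $\theta\ge40A\varepsilon$ and $\eta\le1$. Suppose a set has $F_0$- and $F_1$-probabilities that are at most $3\theta/\eta$ and differ by at least $\theta/8$. After contamination at level $A\varepsilon$, they are at most $4\theta/\eta$ and differ by at least $\theta/30$. Hence
$$\mathcal J_{A\varepsilon}\ge c\theta\eta.\tag{18}$$

**Step 1: hiding a change forever.** Our densities $\lambda_U$ will be indexed by independent uniform $U_1,\dots,U_K\in\{1,\dots,M\}$. Suppose that in both scenarios the inlier law after time $m$ is the normalisation $g_U$ of $\lambda_U$. Suppose also that the reference data $Y$ consist of pieces $Y_1,\dots,Y_K$ and an independent remainder, with the pairs $(U_i,Y_i)$ independent. Writing $\mathbb P$ and $\mathbb P'$ for the two scenarios, assume:

- (H1) the two laws of $Y$ are within total variation $1/10$;
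- (H2) $\|\mathbb P(U_i\le x,Y_i\in\cdot)-\mathbb P'(U_i\le x,Y_i\in\cdot)\|_1\le C/(DM)$ for all $i,x$;
- (H3) $\mathrm{TV}(g_U,g_{U'})\le C\varepsilon K^{-1}\sum_i|U_i-U_i'|$.

We claim that history-adaptive contaminants can make the two infinite streams coincide with probability at least $0.8$.

Couple $Y$ and $Y'$ maximally. When they agree, couple the two posteriors of each $U_i$ by quantiles. Let $f,f'$ be the densities of $Y_i$ and $G,G'$ the posterior distribution functions. Then $f|G-G'|\le|fG-f'G'|+|f-f'|$. Summing over $x$ and using (H2) gives
$$\mathbb E\big[|U_i-U_i'|;\,Y=Y'\big]\le C/D.$$
By (H3) and Markov's inequality, with probability at least $0.85$ we have both $Y=Y'$ and $\mathrm{TV}(g_U,g_{U'})\le\varepsilon$. On this event the normalisation of $\max(g_U,g_{U'})$ is a Huber $\varepsilon$-contamination of both laws.

Each contaminant observes its reference, completes it to the Poisson sample, and draws the other scenario's variables from the coupling. On the good event it produces this common law forever, and otherwise it does nothing. This proves the claim.

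**Step 2: a random staircase.** Put $\bar J=CJ$ with $C$ large, and $\eta_{\max}=\min\{1,\bar J/(40A\varepsilon)\}$. Since $\varepsilon^2\le J\le c_A$, we have $\eta_{\max}\ge40\sqrt{\bar J}$. Take
$$\eta=1/K\in[10\sqrt{\bar J},\eta_{\max}],\qquad\theta=\bar J/\eta,\qquad(M+1)\theta\le\eta,$$
and define
$$\lambda_U(x)=\min\{1,(3-|x|)_+^2\}+\eta\sum_{i=1}^K\mathbf 1\{|x|<(i-1)\eta+U_i\theta\}.$$
This function is symmetric and unimodal, has mass in $[4,7]$, and satisfies (3) after normalisation. A shift by $\theta$ adds height $\eta$ on $K$ intervals of length $\theta$. By (18), the shift belongs to $\mathcal C(J)$.

In the null scenario both samples follow $\lambda_U$. In the change scenario, one sample, of size $k_1$, is shifted by $\theta$. The other has size $k_2$. Let $k=\max(k_1,k_2)$, and assume for now that
$$40k\theta\eta^2M\le D^{-2}.\tag{19}$$

Step $i$ lies in the region $0\le|x|-(i-1)\eta\le(M+1)\theta$. There the intensity has a constant base height $s\in[1,2]$. Given $U_i=u$, let $\ell_u$ and $\ell_u'$ be the likelihood ratios of this region's data in the two scenarios, relative to the base intensity. The shift moves the right step from $u$ to $u+1$ and the left step from $u$ to $u-1$.

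For Poisson intensities $\lambda(1+f)$ and $\lambda(1+f')$, the likelihood ratios relative to $\lambda$ have inner product $\exp\int\lambda ff'$. Put $\beta=10\theta\eta^2/s$. Since
$$\min(u+1,v)+\min(u-1,v)=2\min(u,v)-\mathbf 1\{u=v\},$$
each of $\langle\ell_u,\ell_v\rangle$, $\langle\ell_u',\ell_v'\rangle$ and $\langle\ell_u',\ell_v\rangle$ equals $\exp\{2(k_1+k_2)\beta\min(u,v)\}$. The only exception is $\langle\ell_u',\ell_u\rangle$, which has an extra factor $e^{-k_1\beta}$. So the differences $\ell_u'-\ell_u$ are orthogonal, and for every $x\le M$,
$$\Big\|\frac1M\sum_{u\le x}(\ell_u'-\ell_u)\Big\|_2^2\le\frac{Ck_1\theta\eta^2}{M}.\tag{20}$$

Let $\ell$ and $\ell'$ be the averages over $u$. For $f\ge0$ we have $(1+f)^{-D}-1+Df\le D^2f^2$. With (19) and Jensen's inequality, this gives $\mathbb E\ell^{-D}\le e$ under the base law. So $\ell<1/2$ has base probability at most $e2^{-D}$, and the squared Hellinger distance in the region is at most $2\|\ell'-\ell\|_2^2+e2^{-D}$.

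The smooth tails contribute $Ck_1\theta^2$. Summing over the independent regions gives
$$d_H^2\le Ck_1(\theta^2+\theta\eta/M)+10^{-3}.\tag{21}$$
For $M=1$, direct comparison of intensities gives (21) without (19). Take $M$ as large as the constraints allow, or $M=1$ if (19) allows none. Then
$$d_H^2\le Ck_1J^2(\eta^{-2}+D^2k\eta)+10^{-3}.\tag{22}$$

**Step 3: necessity of (C1).** Shift the shorter sample, so that $k_1=a$ and $k=b$. No contamination is used. With $M=1$, (21) shows that $a\ge c/J$ is necessary. If the shifted sample is the reference, the two scenarios are identical after time $m$. So $m\ge c/J$ is necessary for detection at any time.

If $b^{-1/3}<10\sqrt{\bar J}$, the term $1/J$ dominates (C1) up to a constant. Otherwise take $\eta\asymp\min(b^{-1/3},\eta_{\max})$. Then (22) is at most $CD^2a\max(J^2b^{2/3},\varepsilon^2)+10^{-3}$, which gives the second term of (C1).

**Step 4: necessity of (C3).** If $\eta_{\max}=1$, then $\varepsilon^{1/2}J^{-3/2}\le C/J$ and Step 3 applies. Otherwise take $\eta\asymp\eta_{\max}\asymp J/\varepsilon$, so that $\theta\le C\varepsilon$. Shift the reference, with $k_1=m$ and $k_2=0$.

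Failure of (C3) gives $m\theta\eta^2\le C\Gamma$, so (19) can be met. The bound (22) becomes
$$d_H^2\le C(m\varepsilon^2+D^2m^2J^3/\varepsilon)+10^{-3}\le10^{-2}.$$
This is (H1). Inequalities (19) and (20) give (H2). The identity $\|\lambda_U-\lambda_{U'}\|_1=2\theta\eta\sum_i|U_i-U_i'|$ gives (H3). Step 1 now applies.

**Step 5: a random sawtooth for scale.** We may assume $\varepsilon>0$. Reset
$$\theta=40A\varepsilon,\qquad M=\max\{2,\lceil CJ/\theta^2\rceil\},\qquad\eta=M\theta\asymp J/\varepsilon.$$
If $\eta>1$, neither (C2) nor (C4) can fail. Otherwise put $K=\lceil320A/\eta\rceil$ and
$$f_u(j)=\theta j-\eta\mathbf 1\{j\ge u\},\qquad0\le j\le M.$$
For $1\le u\le M$ we have $|f_u|\le\eta$ and $f_u(0)=f_u(M)=0$. Also $f_u(j)$ averages to zero over $u$.

Group the bins $\{e^{(l-1)\theta}\le|x|<e^{l\theta}\}$, $1\le l\le KM$, into $K$ consecutive blocks of $M$. Let $\lambda_U$ spread mass $\theta(1+f_{U_i}(j)/2)$ uniformly on bin $j$ of block $i$. Give it height $\theta/(2(1-e^{-\theta}))$ on $|x|<1$, and zero beyond the last bin.

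Bin lengths grow by the factor $e^\theta$, and bin masses by at most $1+\theta$. So $\lambda_U$ is symmetric and unimodal. Its mass lies in $[K\eta/2,2K\eta]$, and (3) holds for $\Lambda\ge400A$.

In the null scenario all inliers follow $\lambda_U$. In the change scenario the reference inliers are dilated by $e^\theta$, which replaces $f_u(j)$ by $f_u(j-1)$. Applying (18) to the bins with $j=U_i$ puts this change in $\mathcal C(J)$.

Outside the blocks, dilation only removes mass $\theta$ from $|x|<1$ and adds mass $\theta$ beyond the last bin. Each contaminant fills in its missing piece, using at most $\varepsilon/4$ of its budget.

A block is now described by a vector in $\mathbb R^{2M}$, with $M$ reference coordinates and $M$ window coordinates. In the two scenarios it is
$$v_u=(f_u(\cdot),f_u(\cdot)),\qquad v_u'=(f_u(\cdot-1),f_u(\cdot)).$$

**Step 6: matching moments by adding mass.** We claim that every polynomial $p$ of degree at most $D$ with $|p|\le1$ on the box $\mathcal B=[\eta,D^8\eta]^{2M}$ satisfies
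$$|\mathbb Ep(v_u')-\mathbb Ep(v_u)|\le C/(MD^9),\tag{23}$$
where $u$ is uniform.

A univariate polynomial of degree at most $D$, bounded by one on $[-1,1]$, is bounded by $e^{D\sqrt{2z}}$ on $[-1-z,1+z]$. Its $k$th coefficient is at most $D^k$ in absolute value [20].

Apply the first fact on lines through the centre of $\mathcal B$, with $z=8/D^2$. This gives $|p|\le e^4$ on the cube $\|v\|_\infty\le D^6\eta$. Apply the second on lines through the origin, followed by the polarisation inequality, whose constant is $k^k/k!\le e^k$. The symmetric $k$-linear form of the degree-$k$ part of $p$ is then bounded on the unit cube by
$$e^4\big(e/(D^5\eta)\big)^k.\tag{24}$$

For a function of $k$ indices, define its projective norm as the least total absolute weight in a representation by products of one-index functions bounded by one. This norm is submultiplicative under pointwise products. The matrix $\mathbf 1\{j\ge u\}$ has norm at most $C\log(2M)\le CD$. To see this, expand it in a discrete Fourier series in $j-u$ and use the $L^1$ bound for the Dirichlet kernel; compare [21]. Hence $v_u(j)$ and $v_u'(j)$, as matrices in $(u,j)$, have norm at most $CD\eta$.

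The vector $v_u'-v_u$ equals $-\theta+\eta\mathbf 1\{j=u\}$ on reference coordinates and vanishes on the others. Expand $(v_u')^{\otimes k}-v_u^{\otimes k}$ into $k$ telescoping terms, each with one factor $v_u'-v_u$, and average over $u$. In each term:

- the part $-\theta$ has norm at most $\theta\eta^{k-1}$;
- the part $\eta\mathbf 1\{j=u\}$ sets $u=j$ and leaves $\eta/M=\theta$ times a product of $k-1$ of the matrices above.

The averaged difference therefore has norm at most $2k\theta(CD\eta)^{k-1}$. It vanishes for $k=0$ and $k=1$. Multiplying by (24) and summing over $k\ge2$ proves (23).

By the Hahn–Banach and Riesz theorems, the functional in (23) is represented by a signed measure $\nu$ on $\mathcal B$, with total mass zero and variation at most $C/(MD^9)$. So $\mathrm{Law}(v_u)+\nu^+$ and $\mathrm{Law}(v_u')+\nu^-$ have the same moments up to degree $D$. Normalise both measures. They then describe replacing the block vector, independently of $u$ and with probability $\omega\le C/(MD^9)$, by a random point of $\mathcal B$.

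Make these replacements independently across blocks before any data are drawn. Coordinates in $\mathcal B$ are at least $\eta$, so a replacement only adds mass. The expected added fraction is at most $2\omega D^8\eta\le C\theta/D$. With probability at least $0.99$ it is below $\varepsilon/2$ in both periods, and the result is a legal independent Huber contamination. On the exceptional event use no contamination, which changes each scenario by at most $0.01$ in total variation.

**Step 7: necessity of (C2).** Relative to the vector $0$, the Poisson likelihood ratios of two block vectors have inner product $e^{\langle v,v'\rangle}$. Here $\langle\cdot,\cdot\rangle$ is a bilinear form with
$$|\langle v,v'\rangle|\le5b\eta^3D^{16},$$
which is at most one when (C2) fails. Moment matching cancels the terms of degree at most $D$ in the exponential series. The squared $L^2$ distance between the two block laws is therefore at most $4\sum_{k>D}1/k!$. Since $K\le C/\sqrt J$, the total variation summed over blocks is below $0.01$.

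**Step 8: necessity of (C4).** Use the construction of Steps 5 and 6 on the reference only. If (C4) fails, then $5m\eta^3D^{16}\le1$, and the calculation of Step 7 gives (H1).

Let $\Pi[v]$ be the law of one block's reference counts. For vectors with entries at least $-1$, comparison of Poisson intensities gives
$$\|\Pi[v]-\Pi[v']\|_1\le C\sqrt{m\eta}\,\|v-v'\|_\infty.$$
Now $f_u(j-1)=f_{u+1}(j)-\theta$. Removing the constant $\theta$ and telescoping in $u$,
$$\Big\|\frac1M\sum_{u\le x}\big(\Pi[f_{u+1}-\theta]-\Pi[f_u]\big)\Big\|_1\le C\sqrt{m\eta}\,\Big(\theta+\frac\eta M\Big)\le\frac C{DM}.$$
Replacements add at most $2\omega$, so (H2) holds. Finally, $\|\lambda_U-\lambda_{U'}\|_1=\frac12\theta\eta\sum_i|U_i-U_i'|$ and the mass is at least $K\eta/2$, which gives (H3). Step 1 completes the proof. ∎

### 3.6 The shortest usable reference

**Corollary 1.** Fix $A\ge A_0$, and let $\Lambda\ge400A$ and $\varepsilon^2\le J\le c_A$. Consider changes at $\tau=m$, with false-alarm and miss probabilities at most $1/10$. Up to constants depending on $A$ and powers of $\Lambda+\log(1/J)$, the least $m$ for which all changes of the stated type in $\mathcal C(J)$ are eventually detected is as follows.

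| Contamination | Location | Location–scale |
|---|---|---|
| Independent | $J^{-1}$ | $J^{-1}$ |
| History-adaptive | $m_0=J^{-1}+\min\{\varepsilon^{1/2}J^{-3/2},\varepsilon^{-2}\}$ | $m_0+(\varepsilon/J)^3$ |

*Proof.* In Theorem 2 take $h$ of order $J^{-3/2}$, up to logarithms. Then (C2) holds because $\varepsilon\le\sqrt J$, and (C1) reduces to $m\gtrsim1/J$. Theorem 3 gives the converse. ∎

At $J=\varepsilon^{5/3}$, history-adaptivity raises the requirement for location from $\varepsilon^{-5/3}$ to $\varepsilon^{-2}$. At $J=\varepsilon^2$, it raises the requirement for scale from $\varepsilon^{-2}$ to $\varepsilon^{-3}$.

## 4. Discussion

Location and scale differ for a geometric reason. A shift of a unimodal density crosses the original once, so a half-line sees the whole total variation distance. A dilation can cross it arbitrarily often, and intervals may see only a fraction of order $1/\Lambda$. Once contamination masks that fraction, the fine structure of the density has to be learned.

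Under independent contamination the feasible region is symmetric in $m$ and $h$, because either sample can supply the shape. History-adaptivity breaks this symmetry. The contaminant in Theorem 3 needs little power to do so: it looks at the reference once and then uses a fixed law.

The results have limits. They are univariate and worst-case over unimodal shapes, so they do not explain the Gaussian simulations in [1]. The powers of the logarithms and the margin $A_0$ are not optimised, and nothing is claimed at the exact detectability boundary. Algorithm 1 scans a large family of scores and has not been designed for fast computation.

## 5. Conclusion

For bounded unimodal inliers of unknown shape satisfying (3), Table 2 gives the reference lengths and delays that permit robust online location–scale detection, up to logarithmic factors and a constant contamination margin. Independence of the contaminant is a substantive assumption in this problem. Without it, the shortest usable reference can be polynomially longer, and no amount of later data makes up the difference.

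## Novelty Statement

The claimed contribution is the matched four-case characterisation, in particular conditions (C2)–(C4) and the separations they imply. Random staircases, likelihood-ratio thresholding, moment matching and stability arguments are existing ideas, credited in Section 2.1.

## Reproducibility Statement

All results are proved above from the cited inequalities. No simulations or data are used.

## References

[1] L. F. Naji, "A robust online location–scale change-point detector under dynamic Huber contamination," 2026.

[2] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, pp. 1753–1758, 1965.

[3] M. Li and Y. Yu, "Adversarially robust change point detection," *NeurIPS*, vol. 34, 2021.

[4] E. Y. N. Tang, Y. Chen, M. Li, and Y. Yu, "Online change point detection under heavy-tailedness and contamination," arXiv:2606.09737, 2026.

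[5] C. Stein, "Efficient nonparametric testing and estimation," *Proc. Third Berkeley Symp.*, vol. 1, pp. 187–195, 1956.

[6] C. J. Stone, "Adaptive maximum likelihood estimators of a location parameter," *Ann. Statist.*, vol. 3, pp. 267–284, 1975.

[7] S. Compton and G. Valiant, "Attainability of two-point testing rates for finite-sample location estimation," arXiv:2502.05730, 2025.

[8] Q. Wang and C. Gao, "Instance-optimal adaptive location estimation via multiscale mid-summaries," arXiv:2609.20749, 2026.

[9] P. R. Gerber and Y. Polyanskiy, "Likelihood-free hypothesis testing," arXiv:2211.01126, 2022.

[10] L. Birgé, "Estimating a density under order restrictions: Nonasymptotic minimax risk," *Ann. Statist.*, vol. 15, pp. 995–1012, 1987.

[11] S. Bhattacharyya and A. Ramdas, "Optimal distribution-free sequential change detection with conformal martingales," arXiv:2609.27179, 2026.

[12] C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan, "The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination," arXiv:2307.10273, 2023.

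[13] G. Blanc and G. Valiant, "Adaptive and oblivious statistical adversaries are equivalent," arXiv:2410.13548, 2024.

[14] S. Vallinayagam, A. Pensia, and V. Jog, "On the sample complexity of robust binary hypothesis testing," arXiv:2605.24741, 2026.

[15] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[16] C. L. Canonne, A. Jain, G. Kamath, and J. Li, "The price of tolerance in distribution testing," *COLT*, 2022.

[17] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," *STOC*, 2015.

[18] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, pp. 323–375, 2005.

[19] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, pp. 131–148, 1995.

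[20] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

[21] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.
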